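# Plug-in and projection-pursuit approaches to linear discriminant analysis: exact and approximate equivalence

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H30, 62G35, 28A75

*Keywords:* Projection-pursuit, Linear discriminant analysis, Robustness, Affine equivariance, Prescribed projections

## Abstract

The discriminant direction of two groups can be estimated by plugging multivariate location and scatter estimates into Fisher's formula, or by maximizing an index that sees one projection of the data at a time. This paper asks which estimators of the first kind are also of the second kind. For $m\ge2$ variables and a fixed total sample size $n\ge m+2$, the answer depends on whether any error is tolerated. A plug-in estimator that is, for almost all data sets, the unique maximizer of a measurable index must be Fisher's estimator, apart from the pooling weights. However, for every $\delta>0$, every affine equivariant estimator that is continuous almost everywhere is reproduced within an angle $\delta$, for almost all data sets, by the maximizers of an infinitely differentiable index. For plug-in estimators computed separately in two groups of at least $m+2$ observations each, the index can be built in the usual way from univariate estimators of location and scale. That approximation holds with arbitrarily high probability under a given model with a density. The indices depend on the sample sizes and are not proposed for practical use. They show that projection-pursuit, as such, entails no loss of asymptotic efficiency.

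## 1. Introduction

Fisher's linear discriminant [6] has two descriptions. It is given by a formula in the group means and the pooled covariance matrix, and it is the direction along which the projected groups are best separated. Each description has led to a way of protecting the method against outliers.

The plug-in approach keeps the formula and inserts robust multivariate estimates. Hawkins and McLachlan [7] and Hubert and Van Driessen [11] used the Minimum Covariance Determinant (MCD), while He and Fung [8] and Croux and Dehon [2] used S-estimators. The projection-pursuit (PP) approach, advocated by Huber [10], keeps the maximization and changes the measure of separation. It was followed by Posse [16] and by Chen and Muirhead [1].

Pires and Branco [15] set the two approaches side by side. They observed that the approaches agree for the classical estimators and part company for robust ones. Their PP estimators have unbounded influence functions and, in most of the cases tabulated, larger asymptotic variances than the plug-in estimators. More recently, Radojičić et al. [17] compared PP with the classical discriminant when the group labels are missing.

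These comparisons concern particular estimators and do not tell how different the two classes are. An index sees the projected values and nothing else, whereas the MCD judges each observation by all its coordinates, so one would not expect the first to be able to imitate the second. This paper asks: *which plug-in estimators are PP estimators for some choice of the index?* The question does not seem to have been considered before.

With at least two variables and enough observations, the answer has two parts. Exact imitation, even if required only for almost all data sets, is possible only for the classical estimator (Theorem 1). Imitation within any positive tolerance, for almost all data sets, is possible for every affine equivariant estimator, whether plug-in or not (Theorem 2). For plug-in estimators computed group by group, and with high probability under a given model with a density, it is possible inside the class defined in [15] (Theorem 3).

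The closest earlier results to the first part characterize the mean [14] and the covariance matrix [18] by equivariance under singular linear maps. They assume that the projection of the multivariate estimate equals the univariate estimate. Here only the position of a maximum is prescribed, and the index need not involve location or scale at all. The proof borrows the idea of chains of revealed preferences from Houthakker [9].

The second part rests on the existence of sets with prescribed projections, discovered by Davies [4] and Falconer [5]; see also [3]. That phenomenon is not new. The compact, localized version needed here is proved in full, using a Perron tree in a digital form similar to that of Keich [12] and successive refinements in the spirit of Körner [13].

Section 2 defines the estimators. Section 3 states the results, and Section 4 applies them to the comparison of asymptotic variances. Conclusions are drawn in Section 5. All proofs are in the Appendix.

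## 2. Description of the methods

### 2.1. Estimators of the discriminant direction

The training sample consists of observations $x_{ij}\in\mathbb R^m$, $i=1,2$, $j=1,\dots,n_i$. They are the rows of an $n\times m$ matrix $X$ with blocks $X_1$ and $X_2$. Put $a_i=n_i/n$. Let $\bar x_i$ be the mean of group $i$ and $W_i$ its matrix of centred sums of squares and products.

A direction is a non-zero vector of $\mathbb R^m$, up to a non-zero factor. The angle $\angle_X(u,v)\in[0,\pi/2]$ between two directions is defined by taking its cosine to be the absolute sample correlation between the scores $Xu$ and $Xv$.

"Almost all" refers to Lebesgue measure, so a statement about almost all $X$ holds with probability one under every distribution with a density. All estimators are Borel functions and are unchanged by permutations within a group. Multivariate estimators need only be defined for almost all $X$, on a set preserved by the transformations considered.

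An estimator $\hat\alpha$ of a direction is *affine equivariant* if the transformation $x_{ij}\mapsto Ax_{ij}+b$, with $A$ non-singular, changes it into $(A^{-1})^T\hat\alpha$.

### 2.2. The plug-in estimators

**Definition 1.** Let $\hat d(X)$ be a vector and $\hat\Sigma(X)$ a positive definite matrix. Suppose that the transformation $x_{ij}\mapsto Ax_{ij}+b_i$, with $A$ non-singular, changes them into $A\hat d+b_1-b_2$ and $A\hat\Sigma A^T$. The associated *plug-in estimator* is $\hat\alpha=\hat\Sigma^{-1}\hat d$. It is *groupwise* if
$$\hat d=\hat\mu_1-\hat\mu_2,\qquad \hat\Sigma=a_1\hat\Sigma_1+a_2\hat\Sigma_2,$$
where $(\hat\mu_i,\hat\Sigma_i)$ results from applying one affine equivariant estimator of location and positive definite scatter to $X_i$. □

The first part of the definition also covers estimators that treat the two groups jointly, such as that of [7]. We write
$$\hat\Delta=(\hat d^T\hat\Sigma^{-1}\hat d)^{1/2},\qquad \sigma(u)=(u^T\hat\Sigma u)^{1/2}.$$

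### 2.3. The projection-pursuit estimators

**Definition 2.** A *projection index* is a Borel function $I$ of a non-constant vector $y\in\mathbb R^n$, possibly taking infinite values. It is unchanged by permutations within a group and satisfies $I(cy+b\mathbf 1)=I(y)$ for all real $b$ and $c\neq0$. A *PP direction* of $X$ is a maximizer of $u\mapsto I(Xu)$. □

The indices of [15] are built from univariate estimators $T$ and $S\ge 0$ such that $T(cy+b\mathbf 1)=cT(y)+b$ and $S(cy+b\mathbf 1)=|c|S(y)$. They are given by
$$I(Xu)=\frac{[T(X_1u)-T(X_2u)]^2}{\bar S(u)^2},\qquad \bar S(u)^2=a_1S^2(X_1u)+a_2S^2(X_2u).\tag{1}$$
If $\tilde\alpha$ is a PP direction of (1), then $\tilde\Delta=I(X\tilde\alpha)^{1/2}$ estimates the Mahalanobis distance between the groups. The separation point of the classification rule is computed from $T(X_i\tilde\alpha)$ and $\bar S(\tilde\alpha)$.

## 3. Theoretical properties

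### 3.1. Exact equivalence

**Theorem 1.** *Let $m\ge2$ and $n\ge m+2$. For a plug-in estimator $\hat\alpha=\hat\Sigma^{-1}\hat d$, the following statements are equivalent.*

*(a) There is a projection index for which $\hat\alpha(X)$ is the only PP direction of $X$, for almost all $X$.*

*(b) There are constants $w_1,w_2\ge0$ such that, for almost all $X$, $\hat d=\bar x_1-\bar x_2$ and $\hat\Sigma$ is a scalar multiple of $w_1W_1+w_2W_2$.* □

**Remarks.** (1) The scalar multiple may depend on $X$. It has no effect on the direction.

(2) Nothing beyond measurability is required of the index. The failure of equivalence noted in [15] therefore cannot be repaired by any choice of $T$ and $S$, or by abandoning the form (1).

### 3.2. Screens

Let $H$ be a Euclidean space of dimension $N$, and let $\mathbb P$ be the space of lines through its origin, with the angle as metric. Let $\mathcal G_k$ be the set of $k$-dimensional subspaces of $H$, with its rotation invariant probability $\nu_k$. Each subspace is regarded as a subset of $\mathbb P$. For $E\subset\mathbb P$ put
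$$\mathcal H_k(E)=\{V\in\mathcal G_k:V\cap E\neq\emptyset\}.$$

**Proposition 1.** *Let $2\le m\le N-1$. Let $\mathcal B\subset\mathcal G_m$ be compact and $U\subset\mathbb P$ open, with $\mathcal B\subset\mathcal H_m(U)$. There is a compact set $E\subset U$ such that*
$$\mathcal B\subset\mathcal H_m(E),\qquad \nu_m(\mathcal H_m(E)\setminus\mathcal B)=0,\qquad \nu_k(\mathcal H_k(E))=0\quad(1\le k<m).\quad\square$$

Such a set will be called a *screen* for $\mathcal B$ in $U$. The centred projections of a data set form an $m$-dimensional subspace. If just one of them falls on the screen, then, apart from a null set of cases, the whole subspace belongs to $\mathcal B$. In this way a single projection can carry information about all the variables.

### 3.3. Approximate equivalence with a general index

**Theorem 2.** *Fix $n_1$, $n_2$ and $\delta>0$.*

*(a) Let $2\le m\le n-2$, and let $\hat\alpha$ be an affine equivariant estimator that is continuous at almost all $X$. There is an infinitely differentiable projection index such that, for almost all $X$, every PP direction $\tilde\alpha$ satisfies*
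$$\angle_X(\tilde\alpha,\hat\alpha)\le\delta.\tag{2}$$

*(b) Let an affine equivariant estimator, not necessarily continuous, be given for each $m=2,\dots,n-2$, and let $I_0$ be a projection index with values in $[0,1]$. There is a single projection index, equal to $I_0$ at almost all $y\in\mathbb R^n$, such that for each of these $m$ and almost all $X$, PP directions exist and all satisfy (2).* □

**Remarks.** (1) Part (a) applies to the groupwise MCD plug-in estimator. That estimator is continuous wherever the optimal subsets are unique and $\hat d\ne0$. Theorem 1 shows that $\delta=0$ is impossible for it.

(2) By part (b), Fisher's own index, rescaled to $[0,1]$, need only be changed on a null set for its maximizer to follow the MCD plug-in estimator within $\delta$.

(3) The proof does not use the number of groups. The theorem holds equally for several groups or for a single unlabelled sample.

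### 3.4. Approximate equivalence with univariate location and scale

In (1) the estimators $T$ and $S$ see only one group at a time, so Theorem 2 does not apply to that form. The next theorem covers it, and approximates the whole classification rule.

**Theorem 3.** *Let $m\ge2$ and $n_1,n_2\ge m+2$, and let $\hat\alpha$ be a groupwise plug-in estimator. Assume the following conditions.*

*(C1) $x_{ij}=\mu_i+Az_{ij}$, where the array $(z_{ij})$ has a given joint density, and $\mu_1$, $\mu_2$ and the non-singular matrix $A$ are arbitrary.*

*(C2) $T_0$ and $S_0$ are continuous univariate estimators of location and scale and, for almost all $X$, $S_0(X_iu)>0$ for all $u\neq0$ and $i=1,2$.*

*For every $\delta\in(0,1)$ there are continuous univariate estimators $T$ and $S$, not depending on $\mu_1,\mu_2,A$, with the following properties.*

*(a) With probability at least $1-\delta$, PP directions of (1) exist and each of them, $\tilde\alpha$, satisfies*
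$$1-\cos\theta\le\delta\Big(1+\frac1{\hat\Delta}\Big),\qquad |\tilde\Delta-\hat\Delta|\le\delta(1+\hat\Delta),$$
$$0\le1-\frac{\sigma(\tilde\alpha)}{\bar S(\tilde\alpha)}\le\delta\Big(1+\frac1{\hat\Delta}\Big),\qquad |T(X_i\tilde\alpha)-\tilde\alpha^T\hat\mu_i|\le\delta\,\bar S(\tilde\alpha).$$
*Here $\theta\in[0,\pi/2]$ is the angle between $\tilde\alpha$ and $\hat\alpha$ in the inner product defined by $\hat\Sigma$.*

*(b) There is a constant $c$ such that $|T-T_0|\le cS_0$ and $S_0/c\le S\le cS_0$ for all samples. There is also a constant $M$ such that $(T,S)=(T_0,MS_0)$ with probability at least $1-\delta$ for a univariate normal sample of size $n_1$ or $n_2$.* □

**Remarks.** (1) Condition (C2) always holds for the mean and standard deviation. It holds for the median and the median absolute deviation (MAD) if $n_1,n_2\ge2m$, because in general position at most $m$ projected points coincide.

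(2) With the median and MAD as $T_0$ and $S_0$, the estimators $T$ and $S$ cannot break down unless the median or the MAD does.

(3) A constant factor in $S$ does not move the maximizer of (1). Thus two pairs of continuous estimators can agree on most univariate samples and yet induce, respectively, the median–MAD direction and a close copy of the MCD plug-in direction.

## 4. Application to the comparison of asymptotic variances

The tolerance in Theorems 2 and 3 may decrease with the sample size as fast as desired.

**Corollary 1.** *Fix $m\ge2$, let $n_1,n_2\to\infty$ along a sequence, and let an affine equivariant estimator $\hat\alpha$ be given for each pair of sample sizes.*

*(a) There is a sequence of projection indices for which the Euclidean angle between $\hat\alpha$ and any PP direction is $o_P(n^{-1/2})$. This holds whenever the groups are random samples from distributions with densities and $E\log(1+\|x\|)<\infty$.*

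*(b) Suppose that $\hat\alpha$ is a groupwise plug-in estimator and that (C1) holds for each sample size. Suppose also that $\hat d$ and $\hat\Sigma$ converge in probability to a non-zero vector and a positive definite matrix. Then the angle is $o_P(n^{-1/2})$ for a sequence of indices of the form (1), with $T$ and $S$ as in Theorem 3 and with the median and MAD as $T_0$ and $S_0$.* □

In part (a) the distributions may be contaminated, provided that they have densities and a logarithmic moment. The PP estimator then has the same asymptotic bias and the same root-$n$ limit distribution, if any, as the estimator it imitates.

This should be compared with what fixed smooth functionals $T$ and $S$ can do. Consider two elliptical groups with identity scatter, at distance $\Delta$ along the first axis. Let $z=(z_1,\dots,z_m)$ be a centred observation, and let $g_T$ and $g_S$ be the influence functions of $T$ and $S$. Under its regularity conditions, Theorem 2 of [15] gives the asymptotic variance of each of the last $m-1$ coordinates of the normalized PP direction as
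$$C=E[z_2^2\,g_S'(z_1)^2]+\frac{E[z_2^2\,g_T'(z_1)^2]}{a_1a_2\Delta^2}.\tag{3}$$
M- and S-estimators with absolutely continuous score functions satisfy
$$E[g_T'(z_1)]=E[z_1g_S'(z_1)]=1.\tag{4}$$

**Proposition 2.** *Let $z$ have a density and finite second moments, and put $w=E[z_2^2\mid z_1]$. Under (3) and (4),*
$$C\ge\frac1{E[z_1^2/w]}+\frac{1}{a_1a_2\Delta^2\,E[1/w]}.$$
*For the $t_5$ distribution with identity covariance, this bound equals $1.5+0.9/(a_1a_2\Delta^2)$.* □

Table 1 shows that the reweighted MCD plug-in estimator lies below this bound. No tuning of such score functions can match it, whereas the PP estimators of Corollary 1(b) match it exactly.

**Table 1.** Asymptotic variance $C$ at the $t_5$ distribution with $a_1=a_2=0.5$. The values in the first and third rows are taken from [15].

| Estimator | $\Delta=1$ | $\Delta=2$ | $\Delta=4$ |
|---|---|---|---|
| Best PP estimator tabulated in [15] | 5.57 | 2.56 | 1.81 |
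| Lower bound of Proposition 2 | 5.10 | 2.40 | 1.725 |
| Reweighted MCD (25% breakdown, $m=2$), and its PP imitation | 4.89 | 2.30 | 1.65 |

## 5. Concluding remarks

For $m\ge2$ and $n\ge m+2$, the plug-in and PP classes have only the classical estimator in common, apart from the pooling weights. Nevertheless, every affine equivariant estimator is a limit of PP estimators, uniformly outside a null set. The variance gap in Table 1 therefore comes from using fixed, smooth univariate functionals. It does not come from looking at one projection at a time.

The approximation theorems are existence results. The indices have very narrow peaks, they change with the sample sizes, and no efficient way of maximizing them is offered. Nothing is claimed for the exceptional null sets, which may contain tied or adversarially placed observations. Two questions remain open: how rough an index must be to reach a given tolerance, and whether an analogue of Theorem 3 holds with probability one.

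## Appendix. Proofs

**Proof of Theorem 1.** If (b) holds, the Cauchy–Schwarz inequality gives (a) with the index
$$\frac{(\bar y_1-\bar y_2)^2}{w_1\|y_1-\bar y_1\mathbf 1\|^2+w_2\|y_2-\bar y_2\mathbf 1\|^2}.$$

Assume (a). Let $L$ be the space of vectors of $\mathbb R^n$ that sum to zero within each group; its dimension is $n-2\ge m$. Up to a common translation, $X$ is determined by $d=\bar x_1-\bar x_2$ and by the matrix $R$ of within-group residuals, whose columns lie in $L$. By Definition 1,
$$\hat d=d+c(R),\qquad\hat\Sigma=\hat\Sigma(R)$$
for some function $c$. Likewise, write the index as $I(r,t)$, where $r\in L$ is the residual vector and $t$ the difference of the group means. Then $I(\lambda r,\lambda t)=I(r,t)$ for $\lambda\ne0$, and the direction $u$ has index $I(Ru,u^Td)$.

*Step 1: the form of the index for fixed residuals.* By Fubini's theorem, almost every $R$ has rank $m$ and is such that (a) holds for almost all $d$. Fix such an $R$. Give $\mathbb R^m$ the inner product defined by $\hat\Sigma(R)$, with norm $\sigma=\sigma_R$, and put
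$$J(v)=I(Rv,\ \sigma(v)^2-v^Tc),\qquad v\neq0.$$
By homogeneity,
$$I(Ru,t)=J\Big(\frac{t+u^Tc}{\sigma(u)^2}\,u\Big)\qquad\text{if }t+u^Tc\ne0.\tag{5}$$
For the data $(R,d)$ the plug-in direction is $v=\hat\Sigma^{-1}(d+c)$. When $t=u^Td$, the argument of $J$ in (5) is the orthogonal projection of $v$ on the line of $u$.

Write $v\to v'$ if $v'$ is the orthogonal projection of $v$ on some line and $v'\ne0,v$. Statement (a) implies that almost every $v$ is *good*, in the sense that $J(v')<J(v)$ whenever $v\to v'$.

If $0<\sigma(v')<\sigma(v)$, there is a chain $v=v_0\to v_1\to\dots\to v_l=v'$. To see this, work in a plane containing both vectors, and let $\vartheta\in(0,2\pi]$ be the angle from $v$ to $v'$. Then $k$ steps of angle $\vartheta/k$ reach the ray of $v'$ and multiply the norm by $\cos^k(\vartheta/k)$, which tends to 1. For large $k$ the resulting vector is longer than $v'$. Two further steps, of suitable opposite angles, reach $v'$.

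Let $g=\lambda Q$, where $Q$ is a uniformly distributed orthogonal map for this inner product and $\lambda$ is an independent exponential variable. The image of a chain under $g$ is a chain. Each $gv_j$ has a density and is therefore good almost surely. Hence $J(gv')<J(gv)$ almost surely.

By Fubini's theorem there is one $g$ for which this holds for almost all pairs with $\sigma(v')<\sigma(v)$. Since $g$ preserves both this set of pairs and its null subsets,
$$J(v')<J(v)\quad\text{for almost all pairs with }\sigma(v')<\sigma(v).\tag{6}$$

Let $\phi_R(\rho)$ be the essential supremum of $J$ on $\{\sigma<\rho\}$. It is non-decreasing in $\rho$ and jointly measurable in $(R,\rho)$. For almost all $v$ we have $\phi_R(\sigma(v))\le J(v)$ by (6), and $J(v)\le\phi_R(\rho)$ for all rational $\rho>\sigma(v)$. A monotone function has only countably many jumps, so $J(v)=\phi_R(\sigma(v))$ almost everywhere. By (6) again, $\phi_R$ is strictly increasing.

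The map from $(u,t)$ to the argument of $J$ in (5) is a submersion, so preimages of null sets are null. We obtain
$$I(Ru,t)=\phi_R\Big(\frac{|t+u^Tc(R)|}{\sigma_R(u)}\Big)\quad\text{for almost all }(R,u,t).\tag{7}$$

*Step 2: removing the dependence on $R$.* For linearly independent $u,u'$, the map $R\mapsto(Ru,Ru')$ is a linear surjection onto $L^2$. Thus a measurable property holds for almost all $(r,r')$ if and only if it holds at $(Ru,Ru')$ for almost all $(R,u,u')$.

By (7), for almost every $r$ there are a number $\gamma(r)$ and a strictly increasing function $f_r$ on $(0,\infty)$ such that
$$I(r,t)=f_r(|t+\gamma(r)|)\quad\text{for almost all }t.$$
The number $\gamma(r)$ is unique, because two centres of symmetry would make $I(r,\cdot)$ periodic. The function $f_r$ is then unique up to a null set.

By (7) again, for almost all $(r,r')$ the function $f_{r'}$ is a dilate of $f_r$, and strict monotonicity makes the dilation factor unique. Fix an $r_0$ for which this is true for almost all $r'$, and define $s(r)>0$ by $f_r=f_{r_0}(\cdot/s(r))$ almost everywhere. The conditions defining $\gamma$ and $s$ have Borel graphs, so both functions are Lebesgue measurable. By uniqueness, both inherit the permutation invariance of $I$.

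Comparison with (7) shows that, for almost all $R$, there is $\kappa(R)>0$ such that
$$\gamma(Ru)=u^Tc(R),\qquad s(Ru)^2=\kappa(R)\,u^T\hat\Sigma(R)u\quad\text{for almost all }u.\tag{8}$$

*Step 3: identification of $\gamma$ and $s$.* Let $h$ denote $\gamma$ or $s^2$. By (8), for almost all $(r,r')$ the function $t\mapsto h(r+tr')$ agrees almost everywhere with a polynomial of degree at most 2. Choose a basis of $L$ consisting of vectors $r'$ for which this holds for almost all $r$.

In these coordinates $h$ is, almost everywhere, a polynomial of degree at most 2 in each variable separately. Apply Lagrange interpolation in the first variable, at three nodes outside the exceptional null sets, and use induction on the number of variables. It follows that $h$ agrees almost everywhere with a polynomial. By (8) this polynomial is homogeneous, of degree 1 for $\gamma$ and of degree 2 for $s^2$.

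A permutation invariant linear form on $L$ is zero. A permutation invariant quadratic form on $L$ is $w_1\|r_1\|^2+w_2\|r_2\|^2$, and the weights can be taken non-negative because $s^2>0$ almost everywhere. Substitution in (8) gives $c(R)=0$ and $\kappa(R)\hat\Sigma(R)=w_1W_1+w_2W_2$. □

The proof of Proposition 1 needs two lemmas. Let $\{x\}$ denote the fractional part of $x$. For an integer $p\ge1$, let $\Gamma_p$ be the closure of the graph of
$$F_p(x)=x+\frac1p\sum_{j=1}^p2^{-j}\{2^jx\},\qquad -1\le x\le1.$$
It is a finite union of segments and points, contained in $[-2,2]^2$.

**Lemma 1.** *(a) Every line $z=\beta x+b$ with $|\beta|<1/2$ and $|b|<1/2$ meets $\Gamma_p$.*

*(b) For each $\beta\in[1,2]$, the set of $b$ for which this line meets $\Gamma_p$ has measure at most $4/p$.*

**Proof.** (a) The function $F_p(x)-\beta x-b$ is negative at $-1$ and positive at $1$. It is right-continuous and has only downward jumps. It therefore vanishes at the first point where it is non-negative.

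(b) Choose $i\in\{1,\dots,p\}$ with $|\beta-1-i/p|\le1/p$. Divide $[-1,1)$ into $2^{i+1}$ half-open intervals of length $2^{-i}$. On each of them, $x$ plus the terms with $j\le i$ is affine with slope $1+i/p$. The remaining terms have a sum in $[0,2^{-i}/p]$. Hence, on each interval, the values of $F_p(x)-\beta x$ lie in a closed interval of length $2^{1-i}/p$. These lengths add up to $4/p$. □

Call a pair $(y,V)$ with $y\in V\in\mathcal G_m$ a *flag*. Say that it is *separable* from a compact set $\mathcal N\subset\mathcal G_m$ if, for each neighbourhood $U$ of $y$, there is a neighbourhood $\mathcal A$ of $V$ with the following property. For every $\eta>0$ there is a compact $K\subset U$ such that
$$\mathcal A\subset\mathcal H_m(K),\qquad\nu_m(\mathcal H_m(K)\cap\mathcal N)<\eta,\qquad\nu_k(\mathcal H_k(K))=0\quad(k<m).\tag{9}$$
It is essential that $\mathcal A$ does not depend on $\eta$.

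**Lemma 2.** *Every flag is separable from the empty set. If $\mathcal B\subset\mathcal G_m$ is compact and $W\in\mathcal G_m\setminus\mathcal B$, then $W$ has a compact neighbourhood from which all flags $(y,V)$ with $V\in\mathcal B$ are separable.*

**Proof.** Fix a flag $(y,V)$ and a complement $D$ of $V$ in $H$. Choose a basis $e_0,\dots,e_{m-1}$ of $V$, with $e_0$ spanning $y$, and a basis $c_1,\dots,c_{N-m}$ of $D$.

The subspaces complementary to $D$ are the graphs of the linear maps $B:V\to D$. In this chart $V$ corresponds to $B=0$, and $\nu_m$ has a continuous density. Let $b$ and $\beta$ be the $c_1$-coordinates of $Be_0$ and $Be_1$.

For $\rho>0$, let $K$ be the set of lines spanned by the vectors
$$e_0+\rho(xe_1+zc_1+\omega),\qquad (x,z)\in\Gamma_p,\quad\omega\in\operatorname{span}(c_2,\dots,c_{N-m}),\quad\|\omega\|\le1.$$
Given $U$, fix $\rho$ so small that $K\subset U$ for all $p$. The graph of $B$ contains such a vector exactly when
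$$z=\beta x+b/\rho$$
and the remaining component of $B(e_0+\rho xe_1)$ equals $\rho\omega$. By Lemma 1(a), the graph meets $K$ for all $B$ in a neighbourhood of $0$ that does not depend on $p$.

The set $K$ lies in finitely many subspaces of dimension $N-m+1$. Almost every subspace of dimension $k<m$ therefore misses it. This proves the first assertion.

Now let $W\ne V$. If $y\notin W$, the members of a small compact neighbourhood $\mathcal N$ of $W$ stay at a positive distance from $y$. They all miss $K$ when $\rho$ is small.

If $y\in W$, take $D$ complementary to both $V$ and $W$. The map $B_W$ with graph $W$ is non-zero and annihilates $e_0$, so the bases can be chosen with $B_We_1=\frac32c_1$. Let $\mathcal N$ be a compact neighbourhood of $W$ in the chart on which $\beta\in[1,2]$. By Lemma 1(b) and Fubini's theorem, $\nu_m(\mathcal H_m(K)\cap\mathcal N)=O(1/p)$.

In both cases $(y,V)$ is separable from a closed ball about $W$, of some radius $2\varepsilon$ in a rotation invariant metric. Separability is preserved when the flag and the ball are moved by the same orthogonal map. Every flag near $(y,V)$ is its image under an orthogonal map near the identity. All flags near $(y,V)$ are therefore separable from the closed ball of radius $\varepsilon$ about $W$. The flags with $V\in\mathcal B$ form a compact set, so one radius serves for all of them. □

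**Proof of Proposition 1.** Cover $\mathcal G_m\setminus\mathcal B$ by countably many of the neighbourhoods given by Lemma 2. List them as $\mathcal N_1,\mathcal N_2,\dots$, with each one repeated infinitely often. If $\mathcal B=\mathcal G_m$, take all $\mathcal N_j$ empty.

Put $U_0=U$, and suppose that $U_{j-1}$ is open with $\mathcal B\subset\mathcal H_m(U_{j-1})$. For each $V\in\mathcal B$ choose $y\in V\cap U_{j-1}$, and take the neighbourhood $\mathcal A$ given by separability from $\mathcal N_j$. Finitely many of these neighbourhoods cover $\mathcal B$.

Choose $\eta$ small after this cover has been fixed, and let $K$ be the union of the corresponding sets in (9). Then $K\subset U_{j-1}$ is compact, and
$$\mathcal B\subset\mathcal H_m(K),\qquad \nu_m(\mathcal H_m(K)\cap\mathcal N_j)<1/j,\qquad\nu_k(\mathcal H_k(K))=0\quad(k<m).$$

If compact sets decrease to $K$, their images under $\mathcal H_k$ decrease to $\mathcal H_k(K)$. Hence $K$ has an open neighbourhood $U_j$ with $\bar U_j\subset U_{j-1}$ such that
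$$\nu_m(\mathcal H_m(\bar U_j)\cap\mathcal N_j)<1/j,\qquad\nu_k(\mathcal H_k(\bar U_j))<1/j\quad(k<m).$$

Let $E=\bigcap_j\bar U_j$. Every $V\in\mathcal B$ meets $E$, by compactness. The last two inequalities give the other two assertions, because each $\mathcal N_j$ recurs infinitely often. □

**Proof of Theorem 2.** Take $H=\mathbf 1^\perp\subset\mathbb R^n$, so that $N=n-1\ge m+1$. Let $\Pi$ be the group of permutations within the groups, which acts orthogonally on $H$. Projection indices are exactly the $\Pi$-invariant Borel functions on $\mathbb P$.

For a data set whose centred matrix has rank $m$, let $V(X)\in\mathcal G_m$ be the column space of that matrix. A Borel subset of $\mathcal G_m$ is $\nu_m$-null exactly when its preimage is Lebesgue null, because $V(X)$ has law $\nu_m$ for standard normal $X$.

Two such data sets have the same $V(X)$ exactly when they differ by a non-singular affine map. By equivariance, the line spanned by the centred scores $X\hat\alpha(X)$ is therefore a function $s(V)$ of $V=V(X)$. It is Borel, is defined almost everywhere, and satisfies
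$$s(V)\in V,\qquad s(\pi V)=\pi s(V)\quad(\pi\in\Pi).$$
Maximizing over directions amounts to maximizing the index over $V\subset\mathbb P$, and $\angle_X$ becomes the metric of $\mathbb P$.

Cover $\mathbb P$ by finitely many open balls $U_j'$ of radius $\delta/4$. Let $U_j$ be the concentric open balls of radius $\delta/2$.

(a) The map $X\mapsto V(X)$ has continuous local sections, so $s$ is continuous at almost every $V$. Let $\mathcal B_j$ be the closure of $\{V:s(V)\in U_j'\}$. These compact sets cover $\mathcal G_m$, and each member of $\mathcal B_j$ meets $\bar U_j'\subset U_j$. Moreover, $s(V)\in U_j$ for every point of continuity $V\in\mathcal B_j$.

Let $E_j$ be a screen for $\mathcal B_j$ in $U_j$, and put $E=\bigcup_{j,\pi}\pi E_j$. This set is compact and $\Pi$-invariant, and every $V\in\mathcal G_m$ meets it.

For almost every $V$ the following holds for all $j$ and $\pi$. If $V$ meets $\pi E_j$, then $\pi^{-1}V\in\mathcal B_j$, so that $s(V)\in\pi U_j$. Since $\pi E_j\subset\pi U_j$, all points of $V\cap E$ are within $\delta$ of $s(V)$.

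Every closed subset of a manifold is the zero set of a non-negative $C^\infty$ function. Take such a function for $E$, average it over $\Pi$, and change its sign. The maximizers of the resulting index on $V$ are exactly the points of $V\cap E$.

(b) Fix $m$. By inner regularity, each set $\{V:s(V)\in U_j\}$ is, up to a null set, a countable union of compact subsets. Take a screen in $U_j$ for each of these. Let $E^{(m)}$ be the union of all these screens and of their images under $\Pi$.

As in (a), almost every $V\in\mathcal G_m$ meets $E^{(m)}$, and does so only within $\delta$ of $s(V)$. Almost every subspace of smaller dimension misses $E^{(m)}$. In particular, $E^{(m)}$ is a null subset of $\mathbb P$.

Define $I(y)$ as the largest $m$ such that $y\in E^{(m)}$, and put $I(y)=I_0(y)$ if there is none. For almost every $V\in\mathcal G_m$, the maximum of $I$ on $V$ equals $m$ and is attained exactly on $V\cap E^{(m)}$. □

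**Proof of Theorem 3.** Put $\eta=\delta\sqrt{a_1a_2}/2$ and $\sigma_i(u)=(u^T\hat\Sigma_iu)^{1/2}$. Call a pair of numbers $(t,s)$ *safe* for $(X_i,u)$ if
$$|t-u^T\hat\mu_i|\le\eta s,\qquad s\ge\sigma_i(u).$$
Call it *sharp* if, in addition, $s\le(1+\eta)\sigma_i(u)$. Both conditions are convex in $(t,s)$. We shall construct $T$ and $S$ that are safe on all projections, and sharp in both groups on a well spread set of directions.

Steps 1 and 2 are carried out once for each distinct sample size $n_i$, with $H=\mathbf 1^\perp\subset\mathbb R^{n_i}$. Let $V_i\in\mathcal G_m$ be the column space of the centred $X_i$. Its law is absolutely continuous with respect to $\nu_m$ and does not depend on $\mu_1,\mu_2,A$.

*Step 1: labelled screens.* A *label* is a pair $(\ell,q)$, where $\ell$ is a linear form and $q$ a Euclidean norm on $H$. It assigns to a sample $y$ the location $\bar y+\ell(y-\bar y\mathbf 1)$ and the scale $q(y-\bar y\mathbf 1)$. Say that it *fits* $V_i$ if these values at $y=X_iu$ are sharp for every $u\ne0$. By equivariance, this is a Borel property of $V_i$ alone.

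On $V_i$, the quantity $u^T(\hat\mu_i-\bar x_i)$ is a linear form and $(1+\eta/2)\sigma_i(u)$ is a Euclidean norm. Extend both to $H$. The resulting label fits $V_i$, and so do all labels near it. A countable dense family of labels therefore contains one that fits almost any given $V$.

Let $O\subset\mathbb P$ be the open set on which $S_0>0$. By (C2), almost every $V$ is contained in $O$. Take each label of the family and each member $U$ of a countable base of $O$. Up to a null set, the subspaces that meet $U$ and are fitted by the label form a countable union of compact sets. Take a screen in $U$ for each of these compact sets, and attach the label to it.

This gives labelled compact sets $E_1,E_2,\dots\subset O$ such that, for almost every $V$:

- $V\cap\bigcup_jE_j$ is dense in $V$;
- whenever $V$ meets $E_j$, the label of $E_j$ fits $V$.

The second property also holds for the permuted sets with the correspondingly permuted labels.

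*Step 2: thickening.* The *leak* of a labelled compact set is the set of subspaces that meet it and are not fitted by its label. Each $E_j$ has a null leak, and is itself a null subset of $\mathbb P$. By continuity of measures from above, there are open sets with
$$E_j\subset G_j\subset\bar G_j\subset G_j^+\subset\overline{G_j^+}\subset O$$
that are so close to $E_j$ that both of the following hold:

- the probability that $V_1$ or $V_2$ lies in the leak of some permuted $\overline{G_j^+}$, belonging to its sample size, is at most $\delta/3$;
- the union of all the permuted sets $\overline{G_j^+}$ has $\nu_1$-measure at most $\delta$.

*Step 3: two constants.* For almost all $X$ and each $i$, the directions $u$ whose centred scores $X_iu$ lie in $\bigcup_jG_j$ form an open dense set. The intersection of the two sets is also dense.

By compactness of the space of directions, finitely many $G_j$ already give an intersection that comes within an angle less than $\eta$ of every direction. Here angles are measured by $\hat\Sigma$. Choose a non-random $J$ such that $G_1,\dots,G_J$ suffice with probability at least $1-\delta/3$.

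By (C2) and compactness, for almost all $X$ the pair $(T_0(X_iu),MS_0(X_iu))$ is safe for all $u\ne0$ and both $i$, provided that $M$ is large enough. Choose a non-random $M$ that suffices with probability at least $1-\delta/3$.

These events are unchanged by the transformations $x_{ij}\mapsto Ax_{ij}+b_i$. Hence $J$ and $M$ do not depend on $\mu_1,\mu_2,A$.

*Step 4: the estimators.* For $j\le J$, choose a continuous function from $\mathbb P$ to $[0,1]$ that equals 1 on $G_j$ and vanishes outside $G_j^+$. Let $\chi_1,\dots,\chi_K$ list these functions composed with all permutations. Let $(T_k,S_k)$ be the location and scale given by the corresponding permuted labels.

Put $\chi_0=\prod_{k=1}^K(1-\chi_k)$ and define
$$(T,S)=\frac{\chi_0\,(T_0,MS_0)+\sum_{k=1}^K\chi_k\,(T_k,S_k)}{\chi_0+\sum_{k=1}^K\chi_k}.$$
The weights are evaluated at the line spanned by the centred sample, and the denominator is positive. On a constant sample, let $T$ be the common value and $S=0$. The estimators $T$ and $S$ are continuous, equivariant and permutation invariant.

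They equal $(T_0,MS_0)$ outside a compact subset of $O$ of $\nu_1$-measure at most $\delta$. On that subset, $|T-T_0|/S_0$, $S/S_0$ and $S_0/S$ are bounded. Since $\nu_1$ is the law of the line spanned by a centred normal sample, (b) follows.

*Step 5: the maximizer.* With probability at least $1-\delta$, no leak occurs and both events of Step 3 hold. Work on this event.

By convexity, $(T(X_iu),S(X_iu))$ is safe for all $u\ne0$ and both $i$. It is sharp wherever $\chi_0=0$, and so it is sharp in both groups at some direction within $\eta$ of $\hat\alpha$. Safety gives $\bar S\ge\sigma>0$. The index is therefore continuous in $u$ and attains its maximum.

Let $\theta(u)$ be the angle between $u$ and $\hat\alpha$, so that $|u^T\hat d|=\hat\Delta\,\sigma(u)\cos\theta(u)$. By the Cauchy–Schwarz inequality,
$$\eta\,[S(X_1u)+S(X_2u)]\le\frac{\eta\,\bar S(u)}{\sqrt{a_1a_2}}=\frac\delta2\,\bar S(u).$$
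This gives the last inequality in (a). It also gives
$$\Big|I(Xu)^{1/2}-\hat\Delta\,\frac{\sigma(u)}{\bar S(u)}\cos\theta(u)\Big|\le\frac\delta2\quad\text{for all }u\ne0.\tag{10}$$

At the sharp direction near $\hat\alpha$,
$$\frac{\sigma(u)}{\bar S(u)}\cos\theta(u)\ge\frac{\cos\eta}{1+\eta}\ge1-2\eta\ge1-\delta.$$
Therefore $\hat\Delta(1-\delta)-\delta/2\le\tilde\Delta\le\hat\Delta+\delta/2$. Applying (10) at a maximizer now gives
$$\frac{\sigma(\tilde\alpha)}{\bar S(\tilde\alpha)}\cos\theta\ge1-\delta-\frac{\delta}{\hat\Delta}.$$
Both factors on the left lie in $[0,1]$, which proves the remaining inequalities in (a). □

**Proof of Corollary 1.** (a) Apply Theorem 2(b) with $\delta=e^{-n}$. The sine of the Euclidean angle between two directions is at most $\sqrt\kappa\,\sin\angle_X$, where $\kappa$ is the condition number of the total matrix of centred sums of squares and products.

The smallest eigenvalue of that matrix is at least the corresponding eigenvalue for the first $m+1$ observations of group 1, which is almost surely positive. By the moment condition, $\max\|x_{ij}\|\le e^{n/4}$ with probability tending to one. Hence $\kappa=O_P(ne^{n/2})$, and the Euclidean angle is $o_P(n^{-1/2})$.

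(b) Apply Theorem 3 with $\delta=n^{-2}$. Both $1/\hat\Delta$ and the condition number of $\hat\Sigma$ are $O_P(1)$, so the Euclidean angle is $O_P(n^{-1})$. □

**Proof of Proposition 2.** By (4) and the Cauchy–Schwarz inequality,
$$1\le E[w\,g_T'(z_1)^2]\,E[1/w],\qquad 1\le E[w\,g_S'(z_1)^2]\,E[z_1^2/w].$$
Substitution in (3) gives the bound.

For the standardized $t_5$ distribution, $w=(3+z_1^2)/4$. The variable $z_1^2/(3+z_1^2)$ has a Beta$(1/2,5/2)$ distribution, with mean $1/6$. Thus $E[z_1^2/w]=2/3$ and $E[1/w]=10/9$. □
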